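# Can a shallow network gain a logarithm? Exact approximation rates of Gaussian and ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian network with $n$ neurons approximates $r$-smooth functions of $d$ variables with error $O(n^{-r/d})$, even when its hidden layer is fixed in advance. For fully trained networks with unrestricted weights, the known lower bound is of order $(n\log n)^{-r/d}$. The same gap occurs for shallow ReLU networks and for translation networks. It cannot be closed through the VC dimension, which for $d\ge4$ really is superlinear in $n$. We prove the lower bound $cn^{-r/d}$, with no restriction on the weights, for Gaussian networks with free centers and a trainable common covariance, for softmax networks, for ReLU$^k$ networks, and for translates of an arbitrary periodic function. Thus training the centers of a Gaussian kernel machine saves at most a constant factor in their number on these classes. For Gaussian networks with individual widths and for logistic networks, we reduce the factor $\log n$ to $\log\log n$ when the outer weights are polynomially bounded. The proofs rest on a new count of sign patterns, in which a network is represented by a linear recurrence for its moments.

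## I. Introduction

A shallow network can be used in two ways. One can fix the hidden layer and solve a linear problem, or one can train all the parameters. For $r$-smooth functions on a $d$-dimensional cube, the first option already gives error $O(n^{-r/d})$ with $n$ Gaussian or logistic neurons [16]. It is a basic question whether the second option gives a better order.

If the parameters must depend continuously on the target, it does not [6]. Training is under no such constraint, and without it faster rates do occur. They occur for specially constructed activation functions [14]. They also occur for deep ReLU networks, where even the logarithmic factor in the VC dimension can be converted into accuracy [19].

For the standard shallow models, the known lower bounds have order $(n\log n)^{-r/d}$. They are due to Maiorov and Meir for logistic networks [13], and to Maiorov for Gaussian networks [11] and for translates of a periodic function [12]. The same bound is known for ReLU networks and their powers [5], [15], [23]. Accordingly, the upper bounds have been described as almost optimal, or optimal up to a logarithm [10], [12], [15].

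To our knowledge, this gap has remained open for $d\ge2$. In one variable, one can count sign changes. Bernstein inequalities for sums of shifted Gaussians [7] need no condition on the centers, but they do not reflect the dimension. Recent sharp results concern univariate Gaussian sums [3], networks with prescribed inner weights [9], or critical Besov classes [21].

We close the gap for Gaussian networks with a common covariance, for ReLU$^k$ networks, and for periodic translation networks. The earlier proofs count sign patterns by Warren's theorem [22] or its relatives, and charge about $\log n$ bits to each neuron. That is the cost of listing the positions of the neurons in order, but a network does not depend on this order. We therefore describe the positions by a few polynomial equations of degree about $n^{1/d}$ that they satisfy. The moments of the network then obey a linear recurrence with $O(n)$ coefficients. At the relevant resolution, such a recurrence carries only a bounded number of bits per coefficient.

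Section II states the counting theorem. Section III gives the exact rate of Gaussian networks and its consequence for learning. Section IV treats other activation functions. Section V contains the proofs, and Section VI records what remains open.

## II. Sign patterns of shallow networks

### A. The approximation problem

Let $\Omega=[-1,1]^d$. Write $r=r_0+r_1>0$ with $r_0\in\mathbf N_0$ and $0<r_1\le1$. Let $\mathcal F^r$ consist of the functions on $\Omega$ whose partial derivatives of order at most $r_0$ are bounded by one, and whose derivatives of order $r_0$ are $r_1$-Hölder with constant one. For a set $\mathcal H$ of functions, put

$$
E(\mathcal H)_q=\sup_{f\in\mathcal F^r}\ \inf_{g\in\mathcal H}\|f-g\|_{L^q(\Omega)} .
$$

We prove all lower bounds for $q=1$. They therefore hold for every $q\ge1$ and, when $r$ is an integer, for the unit ball of every Sobolev space $W^r_p$.

Our first model is

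$$
\mathcal G_n=\Big\{\sum_{j=1}^n a_j e^{-(x-c_j)^TH(x-c_j)}:\ a_j\in\mathbf R,\ c_j\in\mathbf R^d,\ H\text{ positive definite}\Big\}.
$$

The weights, the centers and the matrix $H$ may all depend on the target. There is no bound on their size and no separation condition.

Arguments based on the VC dimension necessarily lose a logarithm for this class. Indeed, let $\ell_1,\dots,\ell_{n-1}$ be affine functions. For large $t$, the network $e^{-|x|^2}\big(\sum_j e^{t\ell_j(x)}-1\big)$ reproduces the union of the half-spaces $\{\ell_j>0\}$ on any finite set avoiding their boundaries. For $d\ge4$, such unions have VC dimension at least $cn\log n$ [2].

### B. A counting theorem

Put $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. For $\mathcal V\subset\mathbf R^S$, let $\mathcal N(\mathcal V)$ be the number of vectors $(\operatorname{sgn}v_i)_{i\le S}$ with $v\in\mathcal V$.

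In the next theorem a neuron has a position $z\in\mathbf R^d$, a shape parameter $\tau\in\mathbf R$, and one of $L$ types.

**Theorem 1.** *Let $d,n,S,D,L\in\mathbf N$. For $i\le S$ and $\iota\le L$, let $P_{i,\iota}(z,\tau)$ be a real polynomial of total degree at most $D$ in $z$ and of degree at most $L$ in $\tau$. Let $\mathcal V$ be the set of all vectors*

$$
v_i=\sum_{j=1}^n a_jP_{i,\iota_j}(z_j,\tau_j),\qquad i=1,\dots,S, \tag{1}
$$

*with arbitrary $a_j,\tau_j\in\mathbf R$, $z_j\in\mathbf R^d$ and $\iota_j\in\{1,\dots,L\}$. Then*

$$
\log\mathcal N(\mathcal V)\le C\,n\log\Big(2+\frac Sn+\frac{D^d}{n}+L\Big),
$$

*where $C$ depends only on $d$.*

Warren's theorem gives the same estimate with $D$ in place of $D^d/n$. In approximation problems $S$ is of order $n$ and $D$ is of order $n^{1/d}$. For bounded $L$, Warren's estimate is then of order $n\log n$, whereas Theorem 1 gives order $n$.

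## III. The exact rate of Gaussian networks

### A. Approximation

Along with $\mathcal G_n$, we consider the class $\mathcal A_n$ of softmax networks

$$
g(x)=\frac{\sum_j a_je^{w_j\cdot x+b_j}}{\sum_j e^{w_j\cdot x+b_j}}
$$

with at most $n$ terms and arbitrary real parameters. This is the output of one attention head with query $x$ and $n$ trainable key–value pairs. The class also contains the normalized Gaussian networks with a common covariance.

**Theorem 2.** *Let $d,n\in\mathbf N$, $r>0$ and $1\le q\le\infty$. For $\mathcal H=\mathcal G_n$ and for $\mathcal H=\mathcal A_n$,*

$$
C_1n^{-r/d}\le E(\mathcal H)_q\le C_2n^{-r/d},
$$

*where $C_1,C_2>0$ depend only on $d$ and $r$. The upper bound is attained by a linear subspace of $\mathcal H$ of dimension at most $n$. The lower bound holds even for the class of all measurable functions $\tilde g$ such that $\operatorname{sgn}\tilde g=\operatorname{sgn}g$ for some $g\in\mathcal G_n$.*

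Hence a fixed hidden layer with $Cn$ neurons has worst-case error no larger than that of a fully trained hidden layer with $n$ neurons. The last assertion shows that truncating the output, or applying any other sign-preserving map to it, does not help.

The proof also covers sums of several kernels. If each neuron takes its matrix from a prescribed list of $W$ matrices, the lower bound is $c\,(n\log 2W)^{-r/d}$, with $c$ independent of the list.

### B. Learning

Let $x_1,\dots,x_m$ be independent and uniform on $\Omega$, and let $y_i=f(x_i)+\xi_i$ with independent standard normal noise. The minimax squared $L^2$ risk over $\mathcal F^r$ has order $m^{-2r/(2r+d)}$ [8], [20]. Theorem 2 determines the cost of limiting the size of the model.

**Proposition 1.** *For all $m,n\in\mathbf N$,*

$$
\inf_{\hat f}\ \sup_{f\in\mathcal F^r}\mathbf E\|\hat f-f\|_{L^2(\Omega)}^2\asymp n^{-2r/d}+m^{-2r/(2r+d)},
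$$

*where the infimum is over all estimators with values in $\mathcal G_n$, and the constants depend only on $d$ and $r$.*

The least number of centers compatible with the minimax rate therefore has order exactly $m^{d/(2r+d)}$. The lower bound applies however the centers are obtained, whether as support vectors, by subsampling, or by optimization.

## IV. Other activation functions

### A. ReLU networks and translation networks

For $k\in\mathbf N_0$, let $\mathcal R_n^k$ be the set of all functions $\sum_{j\le n}a_j(w_j\cdot x-b_j)_+^k$, where $t_+^0$ is the indicator of $t>0$. For a function $\psi$ that is 2-periodic in each variable and integrable on $\Omega$, let $\mathcal T_n(\psi)$ be the set of all functions $\sum_{j\le n}a_j\psi(x-c_j)$. All parameters are unrestricted.

**Theorem 3.** *Let $d,n\in\mathbf N$, $k\in\mathbf N_0$ and $r>0$. Then*

$$
E(\mathcal R^k_n)_1\ge c_{d,r,k}\,n^{-r/d},\qquad \inf_\psi E(\mathcal T_n(\psi))_1\ge c_{d,r}\,n^{-r/d}.
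$$

*Both bounds are witnessed by functions supported in the interior of $\Omega$.*

For $r<k+(d+1)/2$, it is known that $r$-Hölder functions on a ball can be approximated uniformly by $\mathcal R_n^k$ with error $O(n^{-r/d})$ [15], [23]. Extension and scaling give the same bound on $\Omega$. In this range we obtain

$$
E(\mathcal R_n^k)_q\asymp n^{-r/d},\qquad 1\le q\le\infty .
$$

In particular, a shallow ReLU network needs $\Theta(\varepsilon^{-d})$ neurons to approximate all of $\mathcal F^1$ within $\varepsilon$.

The second bound applies equally to the periodic version of $\mathcal F^r$. There it is attained by translates of a Dirichlet kernel, which closes the gap in [12].

### B. Individual widths and logistic neurons

Let $\varsigma(t)=1/(1+e^{-t})$. For $B\ge1$, define

$$
\mathcal G^*_{n,B}=\Big\{\sum_{j=1}^na_je^{-b_j|x-c_j|^2}:|a_j|\le B,\ b_j>0\Big\},\qquad
\mathcal L_{n,B}=\Big\{\sum_{j=1}^na_j\varsigma(w_j\cdot x-b_j):|a_j|\le B\Big\}.
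$$

The inner parameters are otherwise unrestricted. Each neuron now has $d+1$ of them, and our result is not exact.

**Theorem 4.** *Let $d,n\in\mathbf N$, $r>0$ and $B\ge1$. For $\mathcal H=\mathcal G^*_{n,B}$ and for $\mathcal H=\mathcal L_{n,B}$,*

$$
E(\mathcal H)_1\ge c_{d,r}\big(n\log\log(16nB)\big)^{-r/d}.
$$

For polynomial or quasi-polynomial $B$, this replaces $\log n$ by $\log\log n$. It also shows that the rate $(n\log n)^{-r/d}$ would require outer weights of size at least $\exp(n^{c})$ for some $c>0$.

## V. Proofs

Below, $c$ and $C$ are positive constants depending only on $d$, $r$ and, for ReLU networks, $k$. Their values may change from line to line.

### A. Proof of Theorem 1

We use three lemmas. The first is the multihomogeneous Bézout bound [17].

**Lemma 1.** *Divide the unknowns of a square polynomial system into three groups of sizes $n_1,n_2,n_3$. Suppose that the $i$-th equation has degree at most $d_{ig}$ in the $g$-th group. Then the number of complex solutions with invertible Jacobian is at most the coefficient of $X_1^{n_1}X_2^{n_2}X_3^{n_3}$ in $\prod_i(d_{i1}X_1+d_{i2}X_2+d_{i3}X_3)$.*

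The second lemma is the main step. Sign patterns of linearly recurrent sequences were studied in [4] by treating each term as a polynomial in the coefficients. We keep the terms as unknowns, so that all equations have low degree. Applying Lemma 1 to Lagrange equations is a known device of real algebraic geometry; see [18].

**Lemma 2.** *Let $A(\theta)$ be a strictly lower triangular $M\times M$ matrix and $b(\theta)$ a vector in $\mathbf R^M$, both affine in $\theta\in\mathbf R^p$. Let $y(\theta)$ solve $y=A(\theta)y+b(\theta)$. Let $\ell_1,\dots,\ell_S$ be affine functions on $\mathbf R^M$. Then the number of $s\in\{\pm1\}^S$ for which some $\theta$ satisfies $s_i\ell_i(y(\theta))>0$ for all $i$ is at most*

$$
\binom{2S+p}{p}\binom{M+2p}{2p}^2 .
$$

*Proof.* The graph $V=\{(\theta,y(\theta))\}$ is a closed $p$-dimensional submanifold of $\mathbf R^{p+M}$. Choose one witness $\theta$ for each realized $s$, and let $\delta>0$ be the least value of $|\ell_i(y(\theta))|$ over all witnesses and all $i$.

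By Sard's theorem, there is $t\in(0,\delta)^S$ such that, for every nonempty $J\subset\{1,\dots,S\}$ and every choice of signs $s_J$, the vector $(s_it_i)_{i\in J}$ is a regular value of $\theta\mapsto(\ell_i(y(\theta)))_{i\in J}$. For each pair $(J,s_J)$, including $J=\emptyset$, and for $\mathbf w=(\theta,y)$, put

$$
F(\mathbf w)=\Big(y-A(\theta)y-b(\theta),\ \big(\ell_i(y)-s_it_i\big)_{i\in J}\Big).
$$

The first block has surjective derivative, because $I-A(\theta)$ is invertible. At a zero of $F$, the derivative of the second block is surjective on the kernel of the first, by the choice of $t$. Hence $DF$ is surjective on $Z=F^{-1}(0)$. So either $Z$ is empty, or $|J|\le p$ and $Z$ is a manifold of dimension $p-|J|$.

Consider the map

$$
Z\times\mathbf R^{M+|J|}\to\mathbf R^{p+M},\qquad(\mathbf w,\nu)\mapsto\mathbf w+DF(\mathbf w)^T\nu,
$$

between manifolds of equal dimension. By Sard's theorem again, some $\mathbf u=(u',u'')\in\mathbf R^p\times\mathbf R^M$ is a regular value of this map for all $(J,s_J)$ simultaneously. Every real solution of

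$$
F(\mathbf w)=0,\qquad \mathbf w+DF(\mathbf w)^T\nu=\mathbf u \tag{2}
$$

then has invertible Jacobian. Indeed, a vector in the kernel of this Jacobian is tangent to $Z\times\mathbf R^{M+|J|}$ and is annihilated by the differential of the map above.

For each realized $s$, the set

$$
K_s=\{(\theta,y)\in V:\ s_i\ell_i(y)\ge t_i\text{ for all }i\}
$$

is closed and nonempty, and these sets are pairwise disjoint. Let $\mathbf w_s$ be a point of $K_s$ nearest to $\mathbf u$, and let $J$ be the set of constraints active at $\mathbf w_s$. Near $\mathbf w_s$, the corresponding manifold $Z$ is contained in $K_s$. Thus $\mathbf w_s$ locally minimizes the distance to $\mathbf u$ on $Z$, and it satisfies (2) for some $\nu$. The points $\mathbf w_s$ are distinct, so it suffices to count the real solutions of all the systems (2).

Write $\nu=(\pi,\mu)\in\mathbf R^M\times\mathbf R^J$, $A_l=\partial A/\partial\theta_l$ and $b_l=\partial b/\partial\theta_l$. Then (2) reads

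$$
\begin{aligned}
y-A(\theta)y-b(\theta)&=0,\\
\ell_i(y)&=s_it_i &&(i\in J),\\
y+(I-A(\theta))^T\pi+\textstyle\sum_{i\in J}\mu_i\nabla\ell_i&=u'',\\
\theta_l-\pi^T(A_ly+b_l)&=u'_l &&(l\le p).
\end{aligned}
$$

Group the unknowns as $(\theta,\mu)$, $y$ and $\pi$. The group sizes are $p'=p+|J|$, $M$ and $M$. Each equation has degree at most one in each group, and the first $M$ equations do not involve $\pi$. By Lemma 1, the number of real solutions is at most the coefficient of $X_1^{p'}X_2^MX_3^M$ in

$$
(X_1+X_2)^M(X_1+X_2+X_3)^{M+p'} .
$$

Extracting $X_3^M$ leaves $\binom{M+p'}{p'}(X_1+X_2)^{M+p'}$. The coefficient is therefore $\binom{M+p'}{p'}^2\le\binom{M+2p}{2p}^2$.

Finally, the number of pairs $(J,s_J)$ with $|J|\le p$ is at most $\sum_{j\le p}\binom{2S}{j}\le\binom{2S+p}{p}$. ∎

The third lemma is a multivariate form of the recurrence behind Prony's method. Put $T=\lceil dn^{1/d}\rceil$. The space of polynomials on $\mathbf R^d$ of total degree less than $T$ has dimension between $T^d/d!\ge n$ and $T^d$. Call $(z_1,\dots,z_n)$ *generic* if these polynomials can interpolate arbitrary values at $z_1,\dots,z_n$. Generic tuples are dense, since some $n\times n$ minor of the evaluation matrix is a nonzero polynomial.

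**Lemma 3.** *Let*

$$
\Gamma=\{(\alpha,\beta)\in\mathbf N_0^d\times\mathbf N_0^2:\ |\alpha|+T|\beta|\le D+2LT\},\qquad M=\#\Gamma,\qquad p=(d+3)T^d.
$$

*There are $A(\cdot)$ and $b(\cdot)$ as in Lemma 2 with the following property. For every generic $(z_j)$ and all $a_j\in\mathbf R$, $\sigma_j\in\mathbf R^2$, the moment vector*

$$
y_{\alpha,\beta}=\sum_{j=1}^na_jz_j^\alpha\sigma_j^\beta,\qquad(\alpha,\beta)\in\Gamma,
$$

*equals $y(\theta)$ for some $\theta\in\mathbf R^p$.*

*Proof.* Choose polynomials $R_l=\sum_{|\gamma|<T}R_{l,\gamma}z^\gamma$ for $l\le d$ and $Q_l=\sum_{|\gamma|<T}Q_{l,\gamma}z^\gamma$ for $l\le2$ such that

$$
R_l(z_j)=(z_{j,l})^T,\qquad Q_l(z_j)=\sigma_{j,l}\qquad(j\le n),
$$

where the superscript $T$ is a power. Let $e_l$ denote the $l$-th unit multi-index. If $\beta\ne0$, take the first $l$ with $\beta_l\ge1$. Then

$$
y_{\alpha,\beta}=\sum_{|\gamma|<T}Q_{l,\gamma}\,y_{\alpha+\gamma,\,\beta-e_l}.
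$$

If $\beta=0$ and $\max_l\alpha_l\ge T$, take the first $l$ with $\alpha_l\ge T$. Then

$$
y_{\alpha,0}=\sum_{|\gamma|<T}R_{l,\gamma}\,y_{\alpha-Te_l+\gamma,\,0}.
$$

At most $T^d$ moments are covered by neither rule. Let $\theta$ list these moments and the coefficients of the $d+2$ polynomials, padded with unused coordinates.

In both rules, every index on the right has a strictly smaller value of $|\alpha|+T|\beta|$ than the index on the left. Ordering $\Gamma$ by this value gives the required triangular system. Its form depends only on $d,n,D,L$. ∎

*Proof of Theorem 1.* By Lagrange interpolation in $\iota$, we may regard $P_{i,\iota}(z,\tau)$ as a polynomial in $z$ and $\sigma=(\tau,\iota)$, of total degree at most $2L$ in $\sigma$. Thus each $v_i$ in (1) is a fixed linear function of the moment vector of Lemma 3.

Choose one witness for each sign pattern of $\mathcal V$. Let $\delta>0$ be smaller than all positive coordinates of these witnesses. Replacing $v_i$ by $v_i-\delta$ preserves their patterns and makes all coordinates nonzero. We may then perturb the positions to be generic without changing the patterns. Lemmas 2 and 3, with $\binom ab\le(ea/b)^b$, give

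$$
\log\mathcal N(\mathcal V)\le p\log\big(e(1+2S/p)\big)+4p\log\big(e(1+M/(2p))\big).
$$

Here $n\le T^d\le p\le Cn$ and $M\le T^d(D/T+2L+1)^{d+2}$. Since $D/T\le1+D^d/n$, the theorem follows. ∎

### B. Proof of Theorem 2

All our lower bounds use the following standard family of targets. Given $K\in\mathbf N$, divide the cube $[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$ into $S=K^d$ cells of side $h=1/(K\sqrt d)$, with centers $x_1,\dots,x_S$. Call $x_i+[-h/4,h/4]^d$ the *core* of the $i$-th cell.

Fix a smooth function $0\le\varphi\le1$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. There is $\kappa=\kappa(d,r)\in(0,1]$ such that

$$
f_s(x)=\kappa h^r\sum_{i=1}^Ss_i\,\varphi\Big(\frac{x-x_i}{h}\Big)
$$

belongs to $\mathcal F^r$ for every $K$ and every $s\in\{\pm1\}^S$.

**Lemma 4.** *If $\log\mathcal N(\mathcal V)<S/8$, there is $s\in\{\pm1\}^S$ such that every $v\in\mathcal V$ satisfies $s_iv_i\le0$ for at least $S/4$ indices $i$.*

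*Proof.* By Hoeffding's inequality, a uniformly random $s$ lies within Hamming distance $S/4$ of a given pattern with probability at most $e^{-S/8}$. Take a union bound over the patterns, and note that $s_i\ne\operatorname{sgn}v_i$ implies $s_iv_i\le0$. ∎

*Proof of Theorem 2.* We begin with the lower bound. As in [1], we use that exponentials become monomials on a grid. Every $g\in\mathcal G_n$ is the positive function $e^{-x^THx}$ times a sum $\sum_ja_j'e^{w_j\cdot x}$. For $u\in[-h/4,h/4]^d$, the points $x_i+u$ have the form $x_*+h\alpha$ with $\alpha\in\{0,\dots,K-1\}^d$. At these points the sum equals

$$
\sum_{j=1}^n\big(a_j'e^{w_j\cdot x_*}\big)z_j^\alpha,\qquad z_j=(e^{hw_{j,1}},\dots,e^{hw_{j,d}}).
$$

Let $\mathcal V$ be the set (1) for the monomials $z^\alpha$, with $D=dK$ and $L=1$. This set does not depend on $H$ or $u$, and Theorem 1 gives

$$
\log\mathcal N(\mathcal V)\le Cn\log(2+S/n). \tag{3}
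$$

Take the least $K$ with $K^d\ge C_0n$. If the constant $C_0$ is large enough, the right side of (3) is less than $S/8$. Choose $s$ by Lemma 4.

If $\tilde g$ has the same sign as some $g\in\mathcal G_n$, then for every $u$,

$$
\sum_{i=1}^S|f_s(x_i+u)-\tilde g(x_i+u)|\ge\kappa h^rS/4 .
$$

The cores are disjoint, so integration over $u$ gives

$$
\|f_s-\tilde g\|_1\ge\kappa h^r(h/2)^dS/4\ge cn^{-r/d}.
$$

A softmax network has the same sign as $e^{-|x|^2}$ times its numerator, and this product belongs to $\mathcal G_n$. Hence the lower bound covers $\mathcal A_n$.

For a prescribed list $H_1,\dots,H_W$, use $P_{\alpha,\iota}(z)=e^{-h^2\alpha^TH_\iota\alpha}z^\alpha$ and $L=W$. The same argument applies with $K^d\ge C_0n\log2W$.

The upper bound is the classical argument of [16]. Put $K=\lfloor n^{1/d}\rfloor$ and $H=I$, and take the centers $\delta\alpha$ with $\alpha\in\{0,\dots,K-1\}^d$. The span of these neurons contains

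$$
e^{-|x|^2}P\Big(\frac{e^{2\delta x_1}-1}{2\delta},\dots,\frac{e^{2\delta x_d}-1}{2\delta}\Big)
$$

for every polynomial $P$ of degree less than $K$ in each variable. As $\delta\to0$, this function tends uniformly to $e^{-|x|^2}P(x)$. By Jackson's theorem, we can choose $P$ within $CK^{-r}$ of $e^{|x|^2}f$. These polynomials lie in a bounded subset of a finite-dimensional space, so one sufficiently small $\delta$ serves all $f\in\mathcal F^r$.

For $\mathcal A_n$, take $w_\alpha=2\delta\alpha$ and $b_\alpha=0$. The denominator tends uniformly to $K^d$, and the same argument applies to the numerator. ∎

### C. Proof of Proposition 1

The lower bound follows from Theorem 2 and the minimax lower bound. For the upper bound, let $\tilde f$ be an estimator attaining the minimax rate. Let $\Pi$ be the orthogonal projection in $L^2(\Omega)$ onto the linear subspace of Theorem 2. Then $\Pi\tilde f\in\mathcal G_n$, and

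$$
\|\Pi\tilde f-f\|_2^2\le\|\tilde f-f\|_2^2+\|\Pi f-f\|_2^2 .
$$

Taking expectations completes the proof. ∎

### D. Proof of Theorem 3

We replace point values by local averages. Call nonnegative functions $\lambda_1,\dots,\lambda_S$ on $\Omega$ a *test system* if

$$
\int_\Omega\lambda_i\le1,\qquad\int_{\text{core of cell }i}\lambda_i\ge\frac34,\qquad\sum_{i=1}^S\lambda_i\le CS .
$$

**Lemma 5.** *Let $(\lambda_i)$ be a test system, and let $\log\mathcal N(\mathcal V)<S/8$. Suppose that for each $g\in\mathcal H$ there is $v\in\mathcal V$ with $|\int_\Omega g\lambda_i-v_i|\le\kappa h^r/4$ for all $i$. Then $E(\mathcal H)_1\ge ch^r$.*

*Proof.* Choose $s$ by Lemma 4. The first two properties of a test system give $s_i\int f_s\lambda_i\ge\kappa h^r/2$. Hence $|\int(f_s-g)\lambda_i|\ge\kappa h^r/4$ whenever $s_iv_i\le0$. Summing over these indices and using the third property, we get $CS\|f_s-g\|_1\ge\kappa h^rS/16$. ∎

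For odd $N$, let $\mathsf T_N$ be the Chebyshev polynomial, and put

$$
J_{\rm alg}(t)=\Big(\frac{\mathsf T_N(t/2)}{Nt/2}\Big)^2,\qquad J_{\rm trig}(t)=\Big(\frac{\sin(N\pi t/2)}{N\sin(\pi t/2)}\Big)^2 .
$$

The first is an algebraic polynomial of degree less than $2N$. The second is a 2-periodic trigonometric polynomial of degree less than $N$.

**Lemma 6.** *Let $J$ be either kernel. Let $0\le\omega\le1$ be a function on $\Omega$ with $\omega(x)\ge3/4$ for $|x|\le1/2$. For some odd $N\le CK$, the functions*

$$
\lambda_i(x)=Z_i^{-1}\omega(x)\prod_{l=1}^dJ(x^{(l)}-x_i^{(l)}),
$$

*normalized to have integral one over $\Omega$, form a test system. Here $x^{(l)}$ is the $l$-th coordinate of $x$.*

*Proof.* Since $|\mathsf T_N(\sin a)|=|\sin Na|$, both kernels satisfy

$$
c\,\mathbf 1_{\{|t|\le1/N\}}\le J(t)\le C(1+N|t|)^{-2}\qquad(|t|\le3/2).
$$

Suppose $Nh\ge4$. Then $Z_i\ge cN^{-d}$, and the unnormalized integral outside the core is at most $CN^{-d}/(Nh)$. So the second property holds when $N$ is the least odd integer above $C_*/h$, for a sufficiently large constant $C_*$. The centers form a grid of spacing $h\ge1/N$. Summing the upper bound for $J$ in each coordinate gives $\sum_i\lambda_i\le CN^d\le CS$. ∎

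*Proof of Theorem 3.* First consider translation networks. Use Lemma 6 with $J_{\rm trig}$ and $\omega=1$. The integral

$$
\int_\Omega\psi(x-c)\lambda_i(x)\,dx=\int_\Omega\psi(x)\lambda_i(x+c)\,dx
$$

is a trigonometric polynomial in $c$ of degree less than $N$ in each variable. Substitute $z_l=\tan(\pi c^{(l)}/2)$ and multiply by $\prod_l(1+z_l^2)^N$. The result is an algebraic polynomial in $z$ of degree at most $2dN$. The multiplier does not depend on $i$, so it can be absorbed into the outer weight. A center at which a tangent is infinite can be moved slightly, within the tolerance of Lemma 5.

Theorem 1 now gives (3), with a constant independent of $\psi$. Lemma 5, with the least $K$ such that $K^d\ge C_0n$, proves the claim.

Next consider ReLU$^k$ networks. Use $J_{\rm alg}$ and $\omega(x)=(1-|x|^2)_+^{\gamma_0}$, where $\gamma_0\in\{\frac12,1\}$ is chosen so that $m_0=\gamma_0+(d-1)/2$ is an integer. Then $\lambda_i=\omega P_i$, where $P_i$ is a polynomial of degree at most $2dN$.

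For a unit vector $w$ and $|t|<1$, the integral of $\lambda_i$ over the hyperplane $w\cdot x=t$ is

$$
P_i^\#(w,t)=(1-t^2)^{m_0}\int_{\xi\perp w,\ |\xi|\le1}P_i\big(tw+\sqrt{1-t^2}\,\xi\big)(1-|\xi|^2)^{\gamma_0}\,d\xi .
$$

For $d=1$ the integral means evaluation at $\xi=0$. We claim that $P_i^\#$ agrees with a polynomial in $(w,t)$ of degree at most $CN$. To see this, write $P_i$ as a linear combination of powers $(\zeta\cdot x)^j$ with $j\le2dN$, and expand by the binomial theorem. The odd powers of $\zeta\cdot\xi$ integrate to zero. By rotational invariance, the power $2l$ integrates to a constant times $(|\zeta|^2-(\zeta\cdot w)^2)^l$. This proves the claim.

Consequently, for $|b|\le1$,

$$
\int_\Omega(w\cdot x-b)_+^k\lambda_i(x)\,dx=\int_b^1(t-b)^kP_i^\#(w,t)\,dt \tag{4}
$$

is a polynomial in $(w,b)$ whose degree is bounded by some $D_1\le CN$ independent of $i$.

Almost everywhere on the unit ball, each network in $\mathcal R_n^k$ equals a polynomial of degree at most $k$ plus at most $n$ neurons with $|w|=1$, $w^{(d)}\ge0$ and $|b|\le1$. This follows from homogeneity, the identity $(-t)_+^k=(-1)^k(t^k-t_+^k)$ for $t\ne0$, and the fact that a neuron whose hyperplane misses the ball is a polynomial there.

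Write

$$
w=\frac{(2\zeta,\ 1-|\zeta|^2)}{1+|\zeta|^2},\qquad\zeta\in\mathbf R^{d-1}.
$$

After multiplication by $(1+|\zeta|^2)^{D_1}$, which we absorb into the outer weight, (4) becomes a polynomial in $z=(\zeta,b)\in\mathbf R^d$ of degree at most $3D_1$. Treat each of the $L_0=\binom{k+d}{d}$ monomials of degree at most $k$ as a further type of neuron, whose test integrals are constants.

The vector $(\int g\lambda_i)_i$ then has the form (1), with $n+L_0$ terms, $L=L_0+1$ and $D\le CK$. Thus (3) holds again, and Lemma 5 completes the proof. ∎

### E. Proof of Theorem 4

Bounded outer weights allow us to replace exact polynomial formulas by approximate ones. Put

$$
\varepsilon=\frac{\kappa h^r}{16nB},\qquad\Lambda=\log\frac1{\varepsilon h},\qquad\eta=\frac h{C_*\sqrt\Lambda}.
$$

Let $X_i=x_i+U+\eta G$, where $U$ is uniform on $[-h/8,h/8]^d$ and $G$ is an independent standard normal vector. For a large constant $C_*$, the point $X_i$ lies in the $i$-th core with probability at least $1-\varepsilon$. Let $\lambda_i$ be its density, restricted to $\Omega$. Since $\sum_i\lambda_i\le(4/h)^d$, these functions form a test system. Moreover, for every measurable $0\le\nu\le1$,

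$$
\Big|\int_\Omega\nu\lambda_i-\mathbf E\nu(X_i)\Big|\le\varepsilon. \tag{5}
$$

**Lemma 7.** *For each of the two families of neurons in Theorem 4, there are polynomials $P_{i,\iota}$ as in Theorem 1, with $D\le C\Lambda^3K$ and $L\le C\Lambda$, such that every neuron $\nu$ admits $(\iota,z,\tau)$ with*

$$
\Big|\int_\Omega\nu\lambda_i-P_{i,\iota}(z,\tau)\Big|\le4\varepsilon\qquad\text{for all }i .
$$

*Proof.* Take $R=C\Lambda$ with $C$ large, and let $\phi_\eta$ denote the density of $N(0,\eta^2I)$ in the appropriate dimension. We first divide the neurons into $O(\Lambda)$ types. For each type we represent the test integrals, within $3\varepsilon$, by functions $F_i(z,\tau)$ of $z\in[-R,R]^d$ and $\tau$ in an interval of length one. These functions will have the following property.

$(*)$ $F_i$ extends holomorphically, with modulus at most $C$, to the set where each $z_l$ is within $c\eta$ of $[-R,R]$ and $\tau$ is within $c$ of its interval.

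*Gaussian neurons.* If $b\le1$, write $\nu(x)=\exp(-\sum_l(\tau x^{(l)}-z_l)^2)$ with $\tau=\sqrt b\in[0,1]$, and let $F_i=\int_\Omega\nu\lambda_i$. For complex parameters we have $|\nu(x)|\le\exp(|\operatorname{Im}(\tau x-z)|^2)$, which gives $(*)$.

If $b>1$, write $b=2^j\tau$ with $j\in\mathbf N_0$ and $\tau\in[1,2]$, and let $z$ be the center. Each $j$ is a separate type. By (5), we may take

$$
F_i(z,\tau)=\mathbf E\nu(X_i)=\mathbf E\int_{\mathbf R^d}e^{-2^j\tau|\xi|^2}\phi_\eta(\xi+z-x_i-U)\,d\xi .
$$

For $\operatorname{Re}\tau>0$, this is holomorphic and bounded by $\exp(|\operatorname{Im}z|^2/(2\eta^2))$, which gives $(*)$.

In either case, $z\notin[-R,R]^d$ implies $\nu\le\varepsilon$ on $\Omega$. If $b>C(h\varepsilon)^{-2}$, then $\int\nu\lambda_i\le(4/h)^d(\pi/b)^{d/2}\le\varepsilon$. We assign all such neurons to one type with $F_i=0$. Only $O(\Lambda)$ values of $j$ remain.

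*Logistic neurons.* The function $\varsigma$ is holomorphic and bounded on

$$
\{|\operatorname{Im}t|\le1\}\cup\{|\operatorname{Im}t|\le|\operatorname{Re}t|\}.
$$

Write $w=\rho\,\mathbf e(\vartheta)$ in spherical coordinates, with $\vartheta\in[-\pi,\pi]^{d-1}$. For $d=1$, use separate types for $\mathbf e=\pm1$.

If $\rho\le1$, write $\nu(x)=\varsigma(\tau\,\mathbf e(\vartheta)\cdot x-t)$ with $\tau=\rho$. If $\rho>1$, write $\nu(x)=\varsigma(\rho(\mathbf e(\vartheta)\cdot x-t))$. In both cases put $z=(\vartheta,t)$. Clipping $t$ to $[-R,R]$ changes $\nu$ by at most $\varepsilon$ on $\Omega$.

In the first case, $F_i=\int_\Omega\nu\lambda_i$ satisfies $(*)$, because the argument of $\varsigma$ stays in the strip.

In the second case, pass to $\mathbf E\nu(X_i)$ by (5). The density of $\mathbf e(\vartheta)\cdot X_i$ is at most $1/\eta$, and $\int|\varsigma(\rho\xi)-\mathbf 1_{\{\xi>0\}}|\,d\xi\le2/\rho$. Hence clipping $\rho$ at $4/(\eta\varepsilon)$ costs at most another $\varepsilon$. Now write $\rho=2^j\tau$ with $\tau\in[1,2]$ and $0\le j\le C\Lambda$. We obtain

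$$
F_i(z,\tau)=\mathbf E\int_{\mathbf R}\varsigma(2^j\tau\xi)\,\phi_\eta\big(\xi+t-\mathbf e(\vartheta)\cdot(x_i+U)\big)\,d\xi .
$$

On the set in $(*)$, the argument of $\varsigma$ stays in the double sector, and the argument of $\phi_\eta$ has imaginary part $O(\eta)$. So $(*)$ holds here too.

*Polynomial approximation.* Expand each $F_i$ in tensor products of Chebyshev polynomials on its box. By $(*)$ and Cauchy's estimate on Bernstein ellipses, the coefficient with index $(\alpha,l)$ has modulus at most $C(1+c\eta/R)^{-|\alpha|}(1+c)^{-l}$. Keep the terms with $\max_j\alpha_j\le D/d$ and $l\le L$. The error is at most

$$
C(R/\eta)^d\Big((1+c\eta/R)^{-D/d}+(1+c)^{-L}\Big).
$$

We have $R/\eta\le C\Lambda^{3/2}K$ and $\log(R/(\eta\varepsilon))\le C\Lambda$. The error is therefore at most $\varepsilon$ for suitable $D\le C\Lambda^3K$ and $L\le C\Lambda$. ∎

*Proof of Theorem 4.* Let $\mathcal V$ be the set (1) for the polynomials of Lemma 7. The test integrals of each network lie within $4\varepsilon nB=\kappa h^r/4$ of a vector in $\mathcal V$.

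Put $\Theta=\log\log(16nB)\ge1$. Since $\Lambda\le C\log(16nBS)$, Theorem 1 gives, for $S\ge n$,

$$
\log\mathcal N(\mathcal V)\le Cn\big(\log(2+S/n)+\log\Lambda\big)\le Cn\big(\log(2+S/n)+\Theta\big).
$$

Take the least $K$ with $K^d\ge C_0n\Theta$. For a large constant $C_0$, the right side is less than $S/8$. Lemma 5 yields $E(\mathcal H)_1\ge ch^r\ge c(n\Theta)^{-r/d}$. ∎

## VI. Conclusions

The logarithm in the classical lower bounds can be removed for Gaussian networks with a common covariance, for shallow ReLU$^k$ networks, and for periodic translation networks, with no restriction on the weights. The same lower bound holds for softmax networks. For Gaussian kernel machines, this determines the approximation rate at every smoothness, and also the model size needed for minimax learning.

In each of these models a neuron is described by $d$ parameters of its own, and Theorem 1 is suited to exactly this situation. With an additional width or slope for each neuron, we have only the bound of Theorem 4.

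**Question 1.** Does the lower bound $cn^{-r/d}$ hold for logistic networks, and for Gaussian networks with individual widths in dimension $d\ge2$, when the outer weights are unrestricted?
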